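# Tight Bounds on the Number of Lanes Needed for Time-Optimal Multi-Robot Path Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal multi-robot path planning is NP-hard on planar graphs, and a common remedy is to build additional lanes. We determine how many are needed. A planner may place up to $c$ robots on each vertex, and its makespan or total arrival time is compared with the optimum of the original one-lane instance. On every graph and at every robot density, $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ lanes allow a randomized polynomial-time algorithm to come within a factor $1+\varepsilon$. On general graphs this bound is tight, even for fixed $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, no constant number of lanes suffices for matching the optimum exactly on planar graphs, or even on grids with obstacles. If $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(\nu^{O(\log\log\nu)})$, the number needed for this on $N$-vertex grids is $\Theta(\log N/\log\log N)$. Finally, two lanes give a constant factor for the makespan on every graph.

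**Index Terms.** Multi-robot path planning, planar graphs, resource augmentation, hardness of approximation, transportation networks.

## I. Introduction

This paper measures how much of the difficulty of optimal multi-robot path planning can be removed by widening the roads. Robots must travel between prescribed vertices of a graph in which each vertex holds one robot. We give the planner $c$ lanes, so that each vertex holds $c$ robots and oncoming robots can pass each other. We then ask how close an efficient planner can come to the optimum of the original graph. For both standard time objectives, we obtain matching upper and lower bounds on $c$.

**Motivation and related work.** Yu [1] proved that four time- and distance-based objectives are NP-hard to optimize on planar graphs, extending results for general graphs [2]. He traced the difficulty to channels shared by opposing traffic and recommended engineering the environment, for instance with highways and elevated intersections. He also asked whether approximation schemes exist. A hardness proof for the original environment does not tell us whether such engineering works, or how much of it is required. These are the questions studied here.

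Time-optimal planning is now known to be hard on grids [3], [4] and on trees [5], [6]. The makespan is NP-hard to approximate below $4/3$ on general graphs [7], and has a constant-factor approximation on obstacle-free grids [4]. These results concern one robot per vertex. Exact solvers for larger vertex capacities are studied in [8]. Comparing a better-equipped algorithm with the original optimum is known in scheduling as resource augmentation [9].

The closest algorithms come from packet routing. Leighton, Maggs and Rao [10] schedule given paths in time linear in congestion plus dilation, with constant-size edge buffers. Buffers of size two suffice [11], and Rothvoß [12] gave a simpler proof of the result in [10]. Srinivasan and Teo [13] added path selection by linear programming to obtain a constant-factor approximation. Our algorithm follows this outline. However, it may lose only a factor $1+\varepsilon$, and every waiting robot consumes capacity. Randomized rounding [14] already matches the optimum with $O(\log N/\log\log N)$ lanes on an $N$-vertex graph, and local-lemma rounding [15] replaces the network size by the path length. Our bound depends on neither.

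The closest lower bounds concern congestion minimization in general directed graphs [16], [17]. In particular, Chuzhoy, Guruswami, Khanna and Talwar [17] prove hardness of order $\log N/\log\log N$. We borrow their scheme of encoding labels by intended paths and excluding all other paths arithmetically. Our use of convexity for this purpose goes back to Behrend [18] and appears in constructions of unique shortest paths [19]. The new difficulty is that our graph is undirected and planar, so a robot can turn onto another route wherever two routes cross.

**Contributions.** Write $\lambda(x)=\log x/\log\log x$. The first three results hold for both the makespan and the total arrival time.

1. On grids with obstacles, no constant number of lanes allows the original optimum to be matched in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(\nu^{O(\log\log\nu)})$, matching it takes $\Omega(\lambda(N))$ lanes.
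2. On general graphs, for every fixed $c\ge2$, the ratio attainable with $c$ lanes is at least $1+c^{-O(c)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. On every graph, a randomized polynomial-time algorithm attains ratio $1+\varepsilon$ with $O(\lambda(1/\varepsilon))$ lanes. This matches both lower bounds.
4. On every graph, two lanes suffice for a randomized constant-factor approximation of the makespan.

The lower bound for fixed $\varepsilon$ uses graphs that need not be planar. Whether it also holds on planar graphs is left open.

**Organization.** Section II defines the problems. Sections III and IV prove the lower bounds for planar and general graphs. Section V gives the approximation scheme, and Section VI treats two lanes. Section VII concludes.

## II. Multi-Robot Path Planning with Lanes: Basic and Optimal Formulations

### A. One lane and several lanes

Let $G$ be a connected, simple, undirected graph with $N$ vertices. There are $n$ robots, with distinct starts $s_i$ and distinct goals $g_i$. A *scheduled path* $p_i$ begins at $s_i$ and, in each time step, stays put or crosses an edge. Its *arrival time* $t_i$ is the first time from which it remains at $g_i$. A *plan* consists of one scheduled path per robot.

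**Problem 1 (MPP).** Find a plan in which no two robots occupy one vertex at the same time or cross one edge in opposite directions in the same step.

**Problem 2 ($c$-lane MPP, $c\ge2$).** Find a plan in which at most $c$ robots occupy any vertex at any time.

A *grid* is a connected induced subgraph of the square lattice, so it may have obstacles. We write $[k]=\{1,\dots,k\}$.

**Remark.** Up to a constant factor in $c$, Problem 2 is ordinary MPP on a widened graph. Replace each vertex by a clique of copies and each edge by a complete bipartite graph, and let robots start and finish on any copy of their terminals. A collision-free plan with $c$ copies projects to a $c$-lane plan. Conversely, a $c$-lane plan lifts to $2c+1$ copies: use $c$ copies at even times, $c$ at odd times, and one for a robot that has arrived. △

### B. Optimal formulations

**Objective 1 (Min Makespan).** Minimize $\max_i t_i$.

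**Objective 2 (Min Total Time).** Minimize $\sum_i t_i$.

We consider instances for which Problem 1 is solvable, and OPT always denotes the optimum of Problem 1. A $c$-lane plan is *$\rho$-optimal* if its cost is at most $\rho\cdot\mathrm{OPT}$.

**Remark.** The two distance objectives of [1] become trivial with two lanes. Move the robots one at a time along shortest paths. If a robot stops on the start of a robot that has not yet moved, move that robot next. All robots other than the moving one then occupy distinct vertices. △

## III. Intractability of Time Optimality on Widened Planar Graphs

**Theorem 1.** *Consider instances on grids, with either objective.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $c$ for which a randomized polynomial-time algorithm finds $1$-optimal $c$-lane plans.*

*(b) There is a constant $\kappa>0$ such that $\kappa\lambda(N)$ lanes do not suffice either, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(\nu^{O(\log\log\nu)})$.*

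We first describe the source problem and outline the reduction, and then give the construction in full.

### A. Reducing Label Cover to Planning with Lanes: A Sketch

We use the following form of the PCP and parallel repetition theorems [20]–[22]. There is a constant $\gamma>0$ such that, for every $\ell\ge1$, a 3-SAT formula of size $\nu$ can be transformed in time $\nu^{O(\ell)}$ into

- a simple bipartite graph with sides $U$ and $W$, of degrees $3^\ell$ and $5^\ell$ respectively, and
- a map $\pi_{uw}:[q]\to[2^\ell]$ for each edge $uw$, where $q=7^\ell$.

Labelings $f:U\to[q]$ and $f':W\to[2^\ell]$ *satisfy* $uw$ if $\pi_{uw}(f(u))=f'(w)$. If the formula is satisfiable, some pair of labelings satisfies all edges. Otherwise, no pair satisfies more than a $2^{-\gamma\ell}$ fraction.

Choose $\ell=O(\log c)$ with $2^{-\gamma\ell}\le(c+1)^{-2}$, and put $\beta=\frac12q^{-(c+1)}$. Then $1/\beta=c^{O(c)}$.

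A *test at $w$* consists of distinct neighbors $u_0,\dots,u_c$ of $w$ and labels $a_0,\dots,a_c\in[q]$ whose projections $\pi_{u_iw}(a_i)$ are pairwise different. It *catches* $f$ if $f(u_i)=a_i$ for all $i$. To draw a *random test at $w$*, choose all $u_i$ and $a_i$ independently and uniformly, and discard the result if it is not a test.

**Lemma 1.** *If the formula is satisfiable, some $f$ has $f(u_i)=a_i$ for at most one $i$ in every test. Otherwise, every $f$ is caught with probability at least $\beta$ by a random test at a uniformly random $w$.*

*Proof.* In a satisfying labeling, all neighbors of $w$ project to $f'(w)$. This gives the first claim.

For the second, let each $w$ copy the projected label of a random neighbor. The expected fraction of satisfied edges is the probability that two independent neighbors of a random $w$ have equal projections. This probability is therefore at most $(c+1)^{-2}$. By a union bound, the projections of $f(u_0),\dots,f(u_c)$ are pairwise different with probability at least $1/2$, and in that case the $u_i$ are distinct. Independently, $a_i=f(u_i)$ for all $i$ with probability $q^{-(c+1)}$. □

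Each robot will have exactly $q$ shortest routes, one per label, and no time to spare. A test becomes a vertex where $c+1$ specified routes meet at the same instant.

To obtain a planar graph, we represent each $u\in U$ by many robots, which correspond to parallel lines in three-dimensional space. Two dimensions become the plane, and the third determines time. The directions of the lines lie on a parabola, which makes every turn at a crossing a detour. Small changes to the edge lengths then remove all unintended meetings.

### B. Reducing Label Cover to Planning with Lanes: The Details

*1) Robots and tests.* For positive integers $k$ and $X$, let
$$P=[X]\times[kX]\times[k^2X],\qquad d_j=(1,j,j^2)\quad(j\in[k]).$$
A *$j$-line* is a line of direction $d_j$ through a point of $P$. It contains an integer point $(0,y_0,z_0)$ with $|y_0|<kX$ and $|z_0|<k^2X$. Hence there are at most $4|P|/X$ $j$-lines. The linear form $\psi_j(x,y,z)=z-2jy+j^2x$ satisfies
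$$\psi_j(d_i)=(i-j)^2. \tag{1}$$

In this section, identify $U$ with $[k]$ and take $X=\lceil 8k\ln q/\beta\rceil$. Create one robot for each $j$-line, for every $j\in[k]$. At each $p\in P$, independently draw a random test at a random $w$. The test involves the robots whose lines pass through $p$ in directions $u_0,\dots,u_c$.

A labeling of the robots induces a labeling of $U$ at each $p$. Suppose the formula is unsatisfiable. By Lemma 1, a fixed labeling of the robots escapes all tests with probability at most $e^{-\beta|P|}$. There are at most $q^{4k|P|/X}\le e^{\beta|P|/2}$ such labelings. Thus, with probability at least $1-e^{-\beta|P|/2}\ge6/7$,
$$\text{every labeling of the robots is caught by some test.} \tag{2}$$

*2) The drawing.* Put $M=4k^2X$ and project $(x,y,z)$ to $(x,Y)$, where $Y=My+z$. This map is injective on $P$ and on the points $(0,y_0,z_0)$ above. The line of a robot $r$ of direction $j$ projects to a line $Y_r(x)$ of slope $\sigma_j=Mj+j^2$. Different robots of the same direction have different integer intercepts.

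For $x\in[X]$, let $a_{r,x}$ be the label prescribed for $r$ by the test in column $x$ that involves $r$. If there is no such test, put $a_{r,x}=0$. For $a\in[q]$, the *strand* $(r,a)$ is the polygonal curve from $(0,Y_r(0))$ to $(X+1,Y_r(X+1))$ with corners
$$\Big(x,\;Y_r(x)+\frac{a-a_{r,x}}{4q}\Big),\qquad x\in[X].$$
The vertical offsets have absolute value at most $1/4$. The following properties result.

- Strands of one robot meet only at their two ends.
- Strands of different robots of the same direction are disjoint.
- Every slope on a strand of direction $j$ is within $1/2$ of $\sigma_j$. Strands of different directions therefore meet at most once.
- If the test at $p$ involves $r$, exactly one strand of $r$ passes through the projection of $p$, namely the prescribed one.

Let $G_0$ be the plane graph formed by all strands, with a vertex at each end, corner and intersection. Let $N_0$ be its number of vertices. Every edge belongs to exactly one strand.

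All slopes and corner heights are multiples of $1/(4q)$, and any two slopes differ by at most $2Mk$. So the $x$-coordinate of each vertex has denominator at most $8qMk$. Every edge thus has horizontal extent at least $\mu=(8qMk)^{-2}$.

*3) Ideal lengths.* Put $K=k^2+1$, and define linear functions on the plane by
$$h_j(x,Y)=Kx+\frac{2jY-Mj^2x}{M+2j}.$$
Substitution gives
$$h_j(x,My+z)=Kx+z-\frac{M}{M+2j}\,\psi_j(x,y,z). \tag{3}$$
The form $\psi_j$ is constant on a $j$-line. For each robot $r$ of direction $j$, we can therefore add a constant to $h_j$ to obtain a function $H_r$ that equals $Kx+z$ at the projection of every point $(x,y,z)$ of its line. In particular, all robots of a test have the same value of $H_r$ at the test's vertex.

The *ideal length* of an edge of direction $i$ is the increase of $h_i$ along it from left to right. Suppose the edge has slope $\sigma_i+\omega$, with $|\omega|\le1/2$. By (1) and (3), the increase of $h_j$ per unit of $x$ is
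$$h_j(1,\sigma_i+\omega)=K+i^2-\frac{M(i-j)^2}{M+2j}+\frac{2j\omega}{M+2j}\ \ge\ 1.$$
For $j\ne i$, it follows that
$$(h_i-h_j)(1,\sigma_i+\omega)=\frac{M}{M+2j}\Big((i-j)^2+\frac{2\omega(i-j)}{M+2i}\Big)\ \ge\ \frac14 .$$

Thus the ideal length of an edge traversal equals the change in $h_j$ if the edge has direction $j$ and is traversed rightward. In every other case, it exceeds that change by at least $\mu/4$.

Now consider a simple path between the two ends of a robot of direction $j$. If it uses only rightward edges of direction $j$, it is a strand of that robot. Hence the robot's strands have equal ideal length, and every other such path is longer by at least $\mu/4$.

*4) Integer lengths.* Number the robots $1,\dots,n$, and put $R=n+1$ and $S=20N_0/\mu$. For a vertex $v$ on a strand of $r$, define
$$\tau_r(v)=R\lfloor S H_r(v)\rfloor+\begin{cases}0&\text{if $v$ is the vertex of a test involving $r$,}\\ r&\text{otherwise.}\end{cases}$$
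Reducing modulo $R$ and using step 3, we obtain, for $r\ne r'$,
$$\tau_r(v)=\tau_{r'}(v)\iff v\text{ is the vertex of a test involving both $r$ and $r'$.} \tag{4}$$

Give each edge on a strand of $r$ the increase of $\tau_r$ along it as its length. This is within $2R$ of $RS$ times the ideal length, and so is a positive integer. By telescoping, all strands of $r$ have the same length. Every other simple path between their ends is longer by at least
$$RS\mu/4-4RN_0\ \ge\ N_0. \tag{5}$$

Attach a private pendant edge to each end of each robot's strands, and take the two new leaves as its start and goal. Choose the lengths of these edges so that $r$, moving without waiting, reaches each vertex $v$ of its strand at time $C+\tau_r(v)$ and its goal at time $T$. Here $C$ and $T$ are common to all robots and large enough to make these lengths positive. A strand together with its two pendant edges is a *route*.

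After subdividing into unit edges, the instance has three properties.

- **(A)** Every robot is at distance $T$ from its goal, and its shortest paths are exactly its $q$ routes.
- **(B)** If all robots follow routes without waiting, then two of them collide only if both take their prescribed routes in a common test.
- **(C)** If all robots of a test follow their prescribed routes without waiting, then all $c+1$ occupy one vertex at the same time.

Property (A) follows from (5). Properties (B) and (C) follow from (4), since no edge is shared between robots.

*5) Passing to a grid.* Let $D$ be the maximum degree, and multiply all lengths by $4D$. At a vertex $v$ of $G_0$, the edges coming from the left are consecutive in the drawing. Replace their last $D$ unit segments by one tree rooted at $v$, with at most two children per node and all leaves at depth $D$. Do the same on the right. The graph remains planar and now has maximum degree at most four.

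Every route keeps its length and its time of passing $v$, so (C) persists. Two robots that pass $v$ at different times do so at least $4D$ steps apart. They are never in the trees at $v$ together, so (B) persists.

A shortest path enters the pair of trees at $v$ at most once, since leaving and returning takes more than $2D$ steps. It therefore corresponds to a simple path of the previous graph, and saves at most $2D$ per vertex of $G_0$. The total saving is less than the scaled margin $4DN_0$ from (5), so (A) persists.

If the graph is disconnected, join its components by bridges between vertices of degree two. A planar graph of maximum degree four has an orthogonal grid drawing of polynomial size, computable in polynomial time [23]. Let $L$ be the greatest edge length in this drawing, and magnify the drawing by an even factor $Z$.

Beside each edge there is now a private square of side $\Omega(Z)$. A serpentine with spacing two inside this square can add any even length up to $\Omega(Z^2)$. Taking $Z$ to be a large constant multiple of $L$, we pad every edge to length exactly $ZL$. The result is a grid. It is a uniform subdivision of the previous graph, so (A)–(C) hold with $T$ rescaled.

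Every quantity above is polynomial in $k$, $q$ and $X$. The size of the instance and the time to construct it are therefore
$$\nu^{O(\log c)}\,c^{O(c)}. \tag{6}$$

*Proof of Theorem 1.* The instance is always solvable, because all terminals are distinct leaves and the robots can move one at a time.

If the formula is satisfiable, take $f$ from Lemma 1 and send each robot of direction $u$ along route $f(u)$. By (B), there are no collisions. The optimal makespan is then $T$, and the optimal total time is $nT$.

Suppose the formula is unsatisfiable and (2) holds. By (A), a plan with makespan at most $T$, or total time at most $nT$, sends every robot along a route without waiting. This defines a labeling of the robots, which some test catches. By (C), the plan needs more than $c$ lanes.

An algorithm for $1$-optimal $c$-lane plans thus decides satisfiability with bounded error. For constant $c$, the bound (6) is polynomial, which proves (a).

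For (b), take $c=\lceil\log_2\nu\rceil$. Then $N\le2^{O(c\log c)}=\nu^{O(\log\log\nu)}$, and hence $\lambda(N)=O(c)$. □

## IV. Intractability of Near Optimality on Widened General Graphs

Without planarity, the routes can be made so short that one lost step is a fixed fraction of the optimum.

**Theorem 2.** *There is a constant $C$ such that, for every fixed $c\ge2$ and either objective, no randomized polynomial-time algorithm finds $(1+c^{-Cc})$-optimal $c$-lane plans on all graphs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Use the same Label Cover instance, and put $\Delta=15^\ell$. Call two vertices on the same side *related* if they have a common neighbor. Each vertex has fewer than $\Delta$ relatives. Color $U$ with colors $j(u)\in[\Delta]$ so that related vertices get different colors. Define $P$ and its lines as before, now with
$$k=\Delta,\qquad X=\lceil256\Delta^4\ln q/\beta\rceil.$$
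Create a robot for each pair consisting of a vertex $u\in U$ and a $j(u)$-line. Thus $n\le4|U||P|/X$.

For every $(p,w)\in P\times W$, independently draw a random test at $w$, and mark the pair with probability $1/(2\Delta)$. *Install* the test if $(p,w)$ is marked and no $(p,w')$ with $w'$ related to $w$ is marked. This condition holds with probability at least $1/(4\Delta)$. The test involves the robots of $u_0,\dots,u_c$ whose lines pass through $p$. These robots have different directions, and each robot is in at most one installed test per column.

Suppose the formula is unsatisfiable, and fix a labeling of the robots. By Lemma 1, the expected number of installed tests that catch it is at least $\beta|P||W|/(4\Delta)$. Split $W$ into $\Delta^2$ classes so that no two members of a class are related or have a common relative. Within a class, the events that the test for $(p,w)$ is installed and catches the labeling are independent.

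Since $|W|\ge|U|/\Delta$, the expected number of catches in some class is at least
$$\zeta=\beta|P||U|/(4\Delta^4).$$
By the Chernoff bound, fewer than $\zeta/2$ catches occur with probability at most $e^{-\zeta/8}$. The choice of $X$ gives $7\le q^n\le e^{\zeta/16}$. So, with probability at least $6/7$, every labeling is caught at least $\zeta/2$ times.

Now build the graph. Each robot gets a private start and goal, joined by $q$ internally disjoint routes of length $T=X+1$. For each installed test in column $x$, identify the $x$-th internal vertices of the prescribed routes. Finally, join the components by bridges, which no shortest start–goal path uses.

Associate the $x$-th vertex of a route with the point of the robot's line in column $x$. This respects the identifications, and each route edge changes the point by some $\pm d_i$. A robot of direction $j$ that arrives by time $T$ must therefore advance one column in every step. Its total change in $\psi_j$ is zero, so by (1) every step has direction $j$. Routes meeting at a test have different directions, so the robot follows one of its own routes.

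If the formula is satisfiable, Lemma 1 gives vertex-disjoint routes. The two optima are then $T$ and $nT$.

Otherwise, take any $c$-lane plan. Label the robots that arrive at time $T$ by their routes, and label the late robots arbitrarily. Every test that catches this labeling involves a late robot. Each robot is in at most $X$ tests, so the number of late robots is at least
$$\frac{\zeta}{2X}\ \ge\ \frac{\beta n}{32\Delta^4}.$$
Both objectives thus exceed $T$ and $nT$, respectively, by a factor of at least $1+\beta/(32\Delta^4T)=1+c^{-O(c)}$. □

## V. Tractability of Near-Optimal Formulations with Few Lanes

**Theorem 3.** *For either objective, there is a randomized algorithm that takes a solvable instance on any graph and a number $0<\varepsilon\le1/100$, and returns a $(1+\varepsilon)$-optimal plan with $O(\lambda(1/\varepsilon))$ lanes. Its expected running time is polynomial in $N$, uniformly in $\varepsilon$. In particular, it finds a $1$-optimal plan with $O(\lambda(N))$ lanes.*

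### A. Rounding a Fractional Plan: A Sketch

A *fractional plan with horizon $T$* gives each robot a probability distribution on scheduled paths. Each path stops at its first visit to the goal, which occurs by time $T$. The *load* is
$$\max_{v,t}\ \sum_i\Pr[\,t<t_i\text{ and }p_i(t)=v\,].$$
Fractional plans of load at most one are multicommodity flows in the time-expanded graph. Linear programming and flow decomposition therefore find one of minimum expected total time, with polynomial support, whenever one exists.

We round in two stages. First, we choose one path per robot, controlling its exact position only at $O(1/\varepsilon)$ checkpoints, and move all waiting to those checkpoints. Second, we spread the moving robots over shorter and shorter time windows, as in [10]. We do so by slightly varying the rate of each robot's clock, which creates no long waits between checkpoints.

We need three standard tools. The first is the rounding argument of [24], [25].

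**Lemma 2.** *Let nonnegative variables be partitioned into groups with integer sums, and let a nonnegative matrix acting on them have column sums at most $S$. In polynomial time, the variables can be rounded to nonnegative integers so that group sums are preserved, a given linear cost does not increase, and each row value increases by at most $2S$.*

*Proof.* Suppose $F>0$ variables are fractional. At most $F/2$ groups contain one. Fewer than $F/2$ rows have coefficient sum greater than $2S$ on these variables. Hence some nonzero change of the fractional variables preserves all these groups and rows. Follow it, with the sign that does not increase the cost, until a variable becomes integral. Repeat. Once a row's coefficient sum on the fractional variables is at most $2S$, its value changes by at most $2S$ in total. □

The second is the algorithmic local lemma [26], with the bound on its output distribution from [27, Theorem 2.2].

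**Lemma 3.** *Let bad events be determined by independent finite random variables, with event $E$ depending on $a_E$ of them. Suppose there are positive weights $x_E$ and a number $\eta\le1/2$ such that the events depending on any one variable have total weight at most $\eta$, and*
$$\Pr[E]\le x_E(1-\eta)^{a_E}.$$
*Then the Moser–Tardos algorithm avoids all bad events after at most $2\sum_E x_E$ expected resamplings. In its output, each variable takes each value with at most $(1-\eta)^{-1}$ times the original probability.*

This form follows from the cited results because $\prod(1-x_{E'})\ge1-\eta$ over the events $E'$ depending on one variable. As a special case, suppose each event depends on at most $a$ variables and each variable affects at most $b$ events. Then $\Pr[E]\le1/(4ab)$ suffices, with $x_E=1/(2ab)$ and $\eta=1/(2a)$.

The third is the Chernoff bound. If $Z$ is a sum of independent variables in $[0,h]$ with mean at most $\mu$, then
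$$\Pr[Z\ge(1+\delta)\mu]\le e^{-\delta^2\mu/(3h)}\quad(0<\delta\le1),\qquad \Pr[Z\ge s]\le(e\mu/s)^{s/h}\quad(s\ge\mu).$$

### B. Rounding a Fractional Plan: The Details

Throughout, $m_0$ is a sufficiently large absolute constant, and a *window* is a half-open time interval.

A *timetable* lists the edge traversals, or *moves*, of each robot. Each move has a nonnegative departure time, and consecutive departure times of a robot differ by at least one. A timetable is *$(L,\rho)$-sparse* if at most $\rho L$ moves leave any vertex in any window of length $L$.

**Lemma 4.** *Let $\Lambda\ge m\ge m_0$ be integers. Suppose a timetable with integer times is $(\Lambda,24)$-sparse, and no robot leaves the same vertex three times in a window of length $\Lambda$. Then one can compute a number $A\in[1,1+3/m]$ and continuous piecewise linear functions $F_i$, with slopes in $[1,2]$ and*
$$A\theta\le F_i(\theta)\le A\theta+2\Lambda,$$
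*such that replacing each time $\theta$ of robot $i$ by $F_i(\theta)$ makes the timetable $(1,c_2)$-sparse. Here $c_2=O(\lambda(m))$ is an integer depending only on $m$. The expected running time is polynomial in $\Lambda$ and in the size and duration of the timetable.*

*Proof.* We first describe one round. It starts from an $(L,\rho)$-sparse timetable with $24\le\rho\le48$, and has integer parameters $B$ and $L'<L$. Put $\alpha=2L/B$.

For each robot $i$ and each block index $k\ge0$, choose $U_{i,k}$ independently and uniformly from the multiples of $1/(2L)$ in $[0,1)$. For $\theta=(k+s)B$ with $0\le s<1$, define
$$\phi_i(\theta)=U_{i,k}+s\,\{U_{i,k+1}-U_{i,k}\},\qquad D_i(\theta)=2L\,\|\phi_i(\theta)\|.$$
Here $\{\cdot\}$ is the fractional part, and $\|\cdot\|$ is the distance to the nearest integer. The function $D_i$ is continuous, takes values in $[0,L]$, and has slopes in $[-\alpha,\alpha]$. Retime the moves by
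$$\theta\mapsto(1+\alpha)\theta+D_i(\theta).$$
This map has slopes in $[1,1+2\alpha]$, so gaps between moves never shrink.

The fractional part above is independent of $U_{i,k}$. Adding an independent uniform number from $[0,1/(2L))$ therefore makes $\phi_i(\theta)$ uniform modulo one. Hence $D_i(\theta)$ is within one of a variable that is uniform on $[0,L]$.

Fix a vertex $v$ and a window $J$ of length $L'+1$ with integer endpoints. Let $J^+$ be $J$ extended by one on each side. The expected number of departures from $v$ retimed into $J$ is at most
$$\frac1L\int_{J^+}\#\{\text{departures $\theta$ from }v:\ t-L\le(1+\alpha)\theta<t\}\,dt\ \le\ \rho(L'+3).$$
Different robots contribute independently to this number, and each contributes at most two.

There is one bad event for each pair $(v,J)$, namely that this number exceeds a threshold specified below. Only $O(L)$ departures from $v$ can land in $J$, so the event depends on $O(L)$ variables. Each variable affects $O(B)$ moves, and each move can land in $O(L)$ windows $J$. The special case of Lemma 3 thus applies with $ab=O(BL^2)$. Every window of length $L'$ lies within some $J$.

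Start with $L=\Lambda$. While $L>m^2$, perform a round with
$$B=L^2,\qquad L'=\lceil\sqrt L\,\rceil,\qquad \delta=(L')^{-1/3},$$
and threshold $(1+\delta)\rho(L'+3)$, which is at most $(1+2\delta)\rho L'$. A bad event has probability at most $\exp(-(L')^{1/3})$. This is less than $1/(4ab)$, since $ab=O((L')^8)$ and $L'>m_0$. The round therefore produces an $(L',(1+2\delta)\rho)$-sparse timetable.

The window lengths shrink at least geometrically and remain at least $m$. Hence the product of the factors $1+2\delta$ is at most two, which maintains $\rho\le48$. Likewise, the values of $\alpha$ sum to at most $4/m^2$.

When $L\le m^2$, perform a last round with $B=mL$ and $L'=1$. The mean is now at most $192$, and $ab=O(m^7)$. With threshold $c_2$, a bad event has probability at most $(192e/c_2)^{c_2/2}$. This is small enough for some $c_2=O(\lambda(m))$.

Let $F_i$ be the composition of all rounds, and let $A=\prod(1+\alpha)\le1+3/m$. The slopes of $F_i$ lie between $1$ and $\prod(1+2\alpha)\le2$. Also, $0\le F_i(\theta)-A\theta\le A\sum L\le2\Lambda$, where the sum is over the rounds. □

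To *execute* the retimed timetable, robot $i$ makes its move with original time $\theta$ in the step starting at $\lfloor F_i(\theta)\rfloor$. These integers are strictly increasing along the robot's moves. If, at time $t$, the robot is between consecutive moves with original times $\theta-1$ and $\theta$, then
$$t-2\le F_i(\theta-1)<t\le F_i(\theta)<t+2. \tag{7}$$

**Lemma 5.** *Given a fractional plan with horizon $T$ and load at most two, and an integer $m\ge m_0$, one can compute an $O(\lambda(m))$-lane plan in which each robot $i$ arrives by time $\tau_i+7T/m$. Here $\tau_i\le T$, and $\mathbb E\sum_i\tau_i$ is at most $1+1/m$ times the expected total time of the fractional plan. The expected running time is polynomial in the input size, $T$ and $m$.*

*Proof.* Assume first that $T>m^2$, and put $\Lambda=\lceil T/m\rceil$. Then $m\le\Lambda\le2T/m$.

*Checkpoints and legs.* Let $p$ be a path with arrival time $\tau$. For each $k$ with $0\le k\Lambda<\tau$, call $p(k\Lambda)$ its $k$-th *checkpoint*. Erase the waits and loops of $p$ between times $k\Lambda$ and $\min((k+1)\Lambda,\tau)$. The remaining simple path is its $k$-th *leg*. Give the moves of this leg the times $k\Lambda,k\Lambda+1,\dots$.

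*Choosing paths.* Apply Lemma 2 to $m$ times the path probabilities, with one group per robot and arrival time as the cost. For every pair $(v,k)$, use two rows:

1. the number of paths whose $k$-th checkpoint is $v$;
2. $1/\Lambda$ times the number of paths whose $k$-th leg has a move leaving $v$.

By the load bound, every row initially has value at most $2m$. A path has at most $m$ checkpoints and at most $m\Lambda$ moves, so column sums are at most $2m$. Each robot thus obtains a multiset of $m$ candidate paths, and every row has value at most $6m$.

Let each robot choose a candidate uniformly. A bad event of the first kind is that more than $c_1$ robots have $v$ as their $k$-th checkpoint. The mean is at most six, so this event has probability at most $m^{-5}$ for some $c_1=O(\lambda(m))$. It depends on at most $6m$ robots. Give it weight $m^{-4}$.

A bad event of the second kind is that more than $12\Lambda$ chosen $k$-th legs leave $v$. The mean is at most $6\Lambda$, so this event has probability at most $e^{-2\Lambda}$. It depends on at most $6m\Lambda$ robots. Give it weight $e^{-\Lambda}$.

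A robot affects at most $m^2$ events of the first kind and $m^2\Lambda$ of the second. Their total weight is at most $\eta=2m^{-2}$. Since $(1-\eta)^{6m}\ge1/m$ and $(1-\eta)^{6m\Lambda}\ge e^{-\Lambda}$, Lemma 3 applies. Let $\tau_i$ be the arrival time of the path it selects for robot $i$. The bound on $\mathbb E\sum\tau_i$ follows from $(1-\eta)^{-1}\le1+1/m$.

*Retiming.* The selected legs form a $(\Lambda,24)$-sparse timetable. Three departures of one robot from one vertex lie in three different legs, so they span more than $\Lambda$ time. Apply Lemma 4 and execute the result. Robot $i$ arrives by time $A\tau_i+2\Lambda\le\tau_i+7T/m$.

*Counting lanes.* Consider the robots at $v$ at time $t$. At most one has not yet moved, and at most one has finished. By (7), at most $2c_2$ are between two moves of the same leg.

Any other robot is between moves with original times $\theta$ and $k\Lambda$, for some $\theta<k\Lambda$. Its checkpoint $k'$ is then $v$ whenever $\theta<k'\Lambda\le k\Lambda$. Moreover,
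$$A\theta<t\le Ak\Lambda+2\Lambda.$$
Put $k^*=\lceil t/(A\Lambda)\rceil$. Then $k^*\Lambda>\theta$ and $k\ge k^*-2$. So the robot has $v$ as its checkpoint of index $\min(k,k^*)\in\{k^*-2,k^*-1,k^*\}$. There are at most $3c_1$ such robots. In total, $2+2c_2+3c_1=O(\lambda(m))$ lanes suffice.

Finally, suppose $T\le m^2$. Perform the path selection with $m^2$ in place of $m$, with $\Lambda=1$, and with only the first kind of rows and events. Every time before arrival is now a checkpoint. The selected paths themselves form a plan with $O(\lambda(m^2))=O(\lambda(m))$ lanes and no added delay. □

*Proof of Theorem 3.* A fractional plan of load at most one and horizon $N^2$ always exists. Take a spanning tree, bring the desired robot or vacancy to a leaf by exchanges along edges, delete that leaf, and repeat.

For the makespan, let $Z$ be the least horizon that admits load at most one. For the total time, let $Z$ be the least expected total time with horizon $N^3$ and load at most one. In both cases,
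$$Z\le\min(\mathrm{OPT},N^3).$$
Indeed, either an optimal plan has cost at most $N^3$ and fits within that horizon, or the exchange plan is cheaper.

We produce a plan of cost at most $(1+\varepsilon)Z$. Costs are integers, so such a plan is $1$-optimal when $\varepsilon<N^{-3}$. We may therefore assume $\varepsilon\ge N^{-3}/100$, which makes all parameters polynomial in $N$.

For the makespan, apply Lemma 5 with $m=\max(m_0,\lceil7/\varepsilon\rceil)$.

For the total time, let $E_i$ be the expected arrival time of robot $i$ in the fractional plan. Robots with $s_i=g_i$ stay where they are, and all others have $E_i\ge1$. Condition each distribution on arrival by time $2E_i$. By Markov's inequality, this at most doubles the load. It does not increase any expected arrival time.

Put $m=\max(m_0,\lceil32/\varepsilon\rceil)$. For $k\ge0$, let class $k$ consist of the robots with $m^k\le E_i<m^{k+1}$. Apply Lemma 5 to each class separately, with horizon $2m^{k+1}$ and parameter $m^2$. Start the plan for class $k$ at time $\lfloor m^{k-1}\rfloor$. Robot $i$ in this class then arrives by
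$$\tau_i+15m^{k-1}\le\tau_i+15E_i/m.$$

Class $k$ finishes before time $m^{k+2}$, when class $k+3$ starts. So at most three classes are under way at once, and all other robots are at their starts or goals. The combined plan uses $O(\lambda(m))$ lanes.

Its expected cost is at most $(1+16/m)Z\le(1+\varepsilon/2)Z$. By Markov's inequality, the cost is at most $(1+\varepsilon)Z$ with probability at least $\varepsilon/4$. Repeat until this happens. □

## VI. A Constant Factor with Two Lanes

Theorem 3 gives a constant ratio with some large constant number of lanes. For the makespan, a single additional lane is enough.

**Theorem 4.** *On every graph, a two-lane plan of makespan $O(\mathrm{OPT})$ can be computed by a randomized algorithm in expected polynomial time.*

*Proof.* Take a fractional plan of load at most one with minimum horizon $T\le\mathrm{OPT}$. We may assume $T\ge1$. Erase loops and apply Lemma 2 with one row per vertex. Each robot obtains a simple path of length at most $T$, and each vertex lies on at most $3(T+1)\le6T$ paths.

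View each vertex as two slots. On a connected set of $k$ vertices, any rearrangement of the slot contents takes $O(k^2)$ exchanges along edges, by the leaf-by-leaf procedure above. These exchanges respect the two-lane limit.

Let $c_2$ be the constant of Lemma 4 for $m=m_0$, and put $b=10c_2$. If $N<b$, a single rearrangement solves the instance in constant makespan. Otherwise, choose a maximal family of disjoint connected sets of $b$ vertices, called *depots*. The remaining components, called *pockets*, have fewer than $b$ vertices each. No two pockets are adjacent.

Contract every depot and pocket to a node, and erase loops from the paths again. Each node lies on at most $6bT$ paths. Give the moves of each robot the times $0,1,2,\dots$, and apply Lemma 4 with $m=m_0$ and $\Lambda=m_0bT$. This yields a *virtual plan* of makespan $O(bT)$ on the contracted graph. The same can be done for any subset of the robots.

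Pair up the robots that start in each node, leaving at most one unpaired. Separately, pair up those that finish in each node. The union of two matchings is bipartite. So the robots split into two groups, each with at most $b/2$ starts and $b/2$ goals in every depot. We simulate a virtual plan for the first group and then one for the second.

A robot is physically transferred only when its virtual copy enters a depot or its final node. On entering its final node, it is placed on its goal. On entering any other depot, it is *stored* in a spare slot there. Robots whose start and goal lie in the same node are transferred in one extra step at the end of their group's plan.

At any time, at most $3b/2$ slots of a depot are needed for robots at their starts or goals. A robot stored there at virtual time $t$ has its virtual copy in that depot or in the next pocket. By (7), its retimed departure from the depot lies in $[t-2,t+2)$. At most $5c_2=b/2$ robots therefore need storage in the depot during one virtual step, and there is room for all of them.

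Each transfer is a rearrangement within at most three consecutive nodes, and takes $O(b^2)$ steps. Each node takes part in $O(b)$ transfers per virtual step. Greedy coloring splits these transfers into $O(b)$ batches, each consisting of transfers on disjoint sets of nodes. The total makespan is $O(b^4T)=O(\mathrm{OPT})$. □

## VII. Conclusion and Discussion

The relation $c=\Theta(\lambda(1/\varepsilon))$ is equivalent to $\varepsilon=c^{-\Theta(c)}$. Theorems 1–3 can therefore be summarized as follows.

**Theorem 5.** *The following hold for randomized polynomial-time algorithms, for both the makespan and the total arrival time.*

*(a) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio to the one-lane optimum attainable with $c$ lanes on general graphs is $1+c^{-\Theta(c)}$ as $c\to\infty$.*

*(b) If $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(\nu^{O(\log\log\nu)})$, the number of lanes needed to match the one-lane optimum is $\Theta(\log N/\log\log N)$, on general graphs, planar graphs and grids alike.*

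The recommendation in [1] is thus justified for approximate planning. The required road width depends only on the desired accuracy, and grows very slowly with it. For exact planning, separating opposing traffic is not enough. Our lower bounds allow oncoming robots to pass freely, and the difficulty comes from many routes meeting at one place and time. The constants in our algorithms are large, and we have not tried to reduce them.

It remains open whether planar graphs admit a polynomial-time approximation scheme with a number of lanes independent of $\varepsilon$. By Theorem 1(a), its running time could not be polynomial in $1/\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Instances of bounded makespan $T$, such as those of Section IV, cannot rule out such a scheme. Following Baker [28], group the robots on a planar graph according to their starts, using blocks of $2T$ consecutive breadth-first layers. Each group stays within a subgraph of treewidth $O(T)$, where a plan of makespan $T$ can be found in polynomial time for fixed $T$ [5]. Even and odd blocks then need one lane each. A planar lower bound for fixed $\varepsilon$ would therefore require delays that accumulate along long routes.
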